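# Multiprocessor Scheduling with Rejection: The Dependence on the Number of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

In on-line multiprocessor scheduling with rejection, each job is either placed on one of $m$ identical machines or rejected at a penalty, and the cost is the makespan plus the penalties paid. Let $c_m$ be the best competitive ratio of a deterministic non-preemptive algorithm. Bartal, Leonardi, Marchetti-Spaccamela, Sgall and Stougie proved that $\sup_m c_m=1+\phi$, where $\phi$ is the golden ratio. Their bounds leave the difference $1+\phi-c_m$ anywhere between $\Omega(1/m)$ and $O(\log\log m/\log m)$.

Our main result determines this difference up to a polylogarithmic factor, for arbitrary processing times and penalties. In particular,
$$c_m=1+\phi-m^{-1/(1+\phi)+o(1)}\qquad(m\to\infty).$$

For every $m\ge2$ we also find the exact best ratio among algorithms that place the accepted jobs by list scheduling. It is $1+\phi-\Theta(\log m/m)$. Thus list scheduling is optimal in the limit, but not for any sufficiently large $m$.

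## 1 Introduction

We study the on-line problem *Multiprocessor Scheduling with Rejection* (MSR), introduced by Bartal et al. [4]. Jobs arrive one at a time, each with a processing time and a penalty. Before it sees the next job, an algorithm must either pay the penalty or assign the job to one of $m$ identical machines. It is $c$-competitive if its makespan plus its penalties never exceed $c$ times the optimal cost. All algorithms in this paper are deterministic and non-preemptive, and $c_m$ denotes the infimum of their competitive ratios on $m$ machines.

Bartal et al. found the best ratio valid for all $m$, namely $1+\phi\approx2.618$. They also proved $c_2=\phi$ and asked for tight bounds for other fixed $m$. Epstein and Zebedat-Haider [5] solved the case of unit jobs on three machines. Yang and Tan [9] recently solved the general case of three machines and improved the bounds for several other small $m$. For large $m$ we know of no improvement on [4]. The algorithm given there has ratio $1+\phi-\Theta(1/m)$, while the lower bound construction gives $1+\phi-O(\log\log m/\log m)$. These estimates of what can be gained on $m$ machines are exponentially far apart.

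Our main result is that neither estimate is the truth. Theorems 5 and 7 show that, for all sufficiently large $m$,
$$\Omega\!\left(\frac{m^{-1/(1+\phi)}}{\log^{24}m}\right)\;\le\;1+\phi-c_m\;\le\;O\!\left(\Big(\frac{\log m}{m}\Big)^{1/(1+\phi)}\right).$$
The result is asymptotic, and it does not give the exact value of any individual $c_m$.

The exponent $1/(1+\phi)\approx0.382$ is the reciprocal of the limiting ratio, for the following informal reason. Suppose an algorithm has rejected $k$ unit jobs, and has paid $Y(k)$ more than it could afford with makespan 2 against an optimum of 1. If it goes on to accept $m+1$ unit jobs, a solution of makespan 1 must reject $k+1$ jobs. Each of these may cost as little as the current rejection threshold $Y'(k)$. So the algorithm needs $Y(k)\le ckY'(k)$, and $Y$ grows like $k^{1/c}$. Since $Y(m)$ must be bounded, the initial value of $Y$ is at most about $m^{-1/c}$. This initial value is proportional to $1+\phi-c$.

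A notable feature of [4] is that the ratio $1+\phi$ is reached with Graham's list scheduling [6], which is not optimal without rejection [1, 3, 7]. We determine exactly what list scheduling can achieve (Theorems 6 and 8). For every $m\ge 2$, the best ratio of an algorithm that uses it is the solution $c=c_m^{LS}$ of
$$c=2-\frac1m+\sum_{i\ge1}\max\Big\{c^{-i}-\frac1m,\;0\Big\}.\tag{1}$$
For $m=4,5,10$ this gives $2$, $2.102$ and $2.318$, against $2.151$, $2.243$ and $2.430$ in [4]. We do not claim to improve on [9] for small $m$. For large $m$ we get $c_m<c_m^{LS}$.

Several ingredients come from earlier work. The ski rental rule, the rejection of jobs whose penalty is small relative to their load, and the opening and closing moves of our adversary are from [4]. A load threshold with a coefficient below one was used by Seiden [8] for preemptive MSR. Keeping a schedule unbalanced by using a machine of middle rank goes back to [1, 3, 7].

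Section 3 contains the algorithms and Section 4 the lower bounds.

## 2 Notation

Job $j$ has processing time, or *size*, $p_j>0$ and penalty $w_j\ge0$. For a set $K$ of jobs, $P(K)$ is its total size, $M(K)=P(K)/m$, and $W(K)$ is its total penalty. Each machine runs its jobs consecutively from time 0, and its completion time is called its *height*. We write $x^+=\max\{x,0\}$.

The on-line algorithm accepts the set $A$, rejects the set $R$, and has makespan $C$. For a fixed optimal solution we write $A^{OPT}$, $R^{OPT}$ and $\tau$. Put
$$S=R\cap A^{OPT},\qquad X=A\cap R^{OPT},\qquad R'=R\cap R^{OPT}.$$
Jobs in $S$ have size at most $\tau$. Since $M(A^{OPT})\le\tau$,
$$M(S)-M(X)\le\tau-M(A).\tag{2}$$
For a target ratio $c$, let
$$\Pi=W(R)-cW(R^{OPT})=W(S)-(c-1)W(R')-cW(X).$$
An algorithm is $c$-competitive exactly when $C+\Pi\le c\tau$ on every input. Finally, let
$$\alpha=\frac1{c-1},\qquad\eta=2+\alpha-c.$$
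For $3/2\le c\le1+\phi$ we have $1+\phi-c\le\eta\le5(1+\phi-c)$.

## 3 On-line algorithms

We first give the algorithm for large $m$, and then the best algorithm based on list scheduling.

### 3.1 Large number of machines

In this subsection $m$ is sufficiently large, and the constants in $O(\cdot)$ are absolute. Let
$$\omega=\ln m,\quad r=1+\phi-\frac1\omega,\quad\Lambda=\omega^8,\quad\delta=\omega^{-17},\quad\gamma=\omega^{-35},\quad\zeta=\frac{\gamma^{1-1/r}m^{-1/r}}{10},\quad t^*=\lfloor\gamma m\rfloor.$$
Choose $c\in(2,1+\phi)$ so that $\eta=\zeta/\omega^2$. Since $m^{-1/r}=\Theta(m^{-1/(1+\phi)})$, we have $\eta=\Omega(m^{-1/(1+\phi)}/\omega^{24})$. Also $2.6<r<c<2.7$ and $c-r\ge1/(2\omega)$.

The rejection threshold for a job is the sum of a load term, a ski rental term $v$, and a term $y$ that produces the growth $k^{1/r}$ described in the introduction. The last term is based on
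$$\psi(Y,p)=\big(Y^r+(\zeta p)^r\big)^{1/r}-Y,$$
which decreases in $Y$, increases in $p$, and is at most $\zeta p$.

The main difficulty is a change of scale. Paying $y$ for a job is justified by the room that the job takes in the optimal schedule. Once much larger jobs arrive, it may fit beside them for free. We therefore deduct such payments from the ski rental threshold of much larger jobs. These jobs are then accepted slightly too early, and to make this safe we keep a few machines in reserve for them.

Each job $i$ receives two numbers $v_i,y_i\ge0$, and $v(K),y(K)$ denote their sums over $K$. At any moment, $U$ is the sum of $v_i+y_i$ over the jobs rejected so far, and $Y(z)$ is the sum of $y_i$ over those of them that have size at least $z$.

The machines are ordered by non-decreasing height, with ties broken by a fixed index. The first $h=\lfloor m/2\rfloor$ are *low*, and the next one is the *middle* machine. Let $\nu$ be the average height of the low machines, $\mu$ the height of the middle machine, $\ell$ the height in position $t^*+1$, and $H$ the average height of all machines. None of these quantities ever decreases. An arriving job of size $p$ is *huge* if $p>\Lambda H/4$ and *ordinary* otherwise. We put $\hat p=\max\{p,H\}$.

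**Algorithm RR** (REJECT-AND-RESERVE), on arrival of a job $j=(p,w)$

(i) Let $v=\big(\alpha p-U+Y(p/\Lambda^2)\big)^+$. If $U>\Lambda^2p$, let $y=0$. Otherwise let
$$y=\min\big\{\psi(Y(p/\Lambda),p),\ (\gamma p-Y(p/\Lambda))^+\big\}.$$

(ii) If $w\le0.8p/m+v+y$, reject $j$ and choose $v_j\le v$ and $y_j\le y$ with $v_j+y_j=(w-0.8p/m)^+$. Otherwise accept $j$, set $v_j=v$ and $y_j=y$, and continue.

(iii) If $U>\Lambda\hat p$ or $H=0$, let $t_j=t^*$. Otherwise let
$$t_j=\min\left\{t^*,\ \left\lfloor\Big(\frac{Y(\hat p/\Lambda^2)}{\sigma\zeta H}\Big)^r\right\rfloor\right\},$$
where $\sigma=\omega^2$ for an ordinary job and $\sigma=\omega^4$ for a huge job.

(iv) If $\mu-\nu\le\ell$ and $\mu+p\le(2-\delta/10)\nu$, put $j$ on the middle machine. Otherwise put it on the machine in position $t_j+1$.

The first two lemmas bound the payments for rejected jobs.

**Lemma 1** *If all jobs of $K\subseteq R$ have size at most $z$, then*
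$$y(K)\le2\gamma z\qquad\text{and}\qquad y(K)\le(1+\omega^{-2})\,\zeta\,z^{1-1/r}P(K)^{1/r}.$$

**Proof.** For $d\ge0$, let $K_d$ contain the jobs of $K$ with size in $(z\Lambda^{-d-1},z\Lambda^{-d}]$. When $j\in K_d$ arrives, the sum $y'$ of $y_i$ over the earlier jobs of $K_d$ is at most $Y(p_j/\Lambda)$. If $y_j>0$, Step (i) therefore gives $y'+y_j\le\gamma p_j$ and $(y'+y_j)^r\le (y')^r+(\zeta p_j)^r$. Hence
$$y(K_d)\le\gamma z\Lambda^{-d},\qquad y(K_d)\le\zeta(z\Lambda^{-d})^{1-1/r}P(K)^{1/r}.$$
Summing over $d$ proves both bounds. □

Let $S_0$ be the set of jobs in $S$ of size less than $\tau/(4\Lambda^2)$, and let $S_1=S-S_0$.

**Lemma 2** $v(S)+y(S_0)\le\alpha\tau$.

**Proof.** Let $i$ be the last job that contributes a positive amount to the left side. If $i\in S_0$ and $y_i>0$, then $U\le\Lambda^2p_i<\tau/4$ on its arrival. The left side is then at most $\tau/4+(\alpha+\zeta)p_i\le\alpha\tau$.

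Otherwise the contribution of $i$ is $v_i>0$, and on its arrival $v_i+U-Y(p_i/\Lambda^2)\le\alpha p_i$. The difference $U-Y(p_i/\Lambda^2)$ includes the $v$-values of all earlier rejected jobs. If $p_i\ge\tau/4$, it also includes the $y$-values of all earlier jobs of $S_0$, and we are done. If $p_i<\tau/4$, Lemma 1 bounds the left side by $\alpha\tau/4+2\gamma\tau\le\alpha\tau$. □

The *price* of an accepted job $i$ is $\pi_i=y_i+p_i/(3m)$.

**Lemma 3** *Suppose that an accepted job $i$ arrives when $U\le\Lambda^2p_i$ and $Y(p_i/\Lambda)=Y_i$. If $0<\lambda\le\zeta p_i$ and $(Y_i^r+\lambda^r)^{1/r}\le B$, then $\pi_i\ge\lambda^rB^{1-r}/r$.*

**Proof.** Concavity of $x^{1/r}$ gives $\psi(Y_i,p_i)\ge\lambda^rB^{1-r}/r$, so it suffices to show $\pi_i\ge\psi(Y_i,p_i)$. If $y_i<\psi(Y_i,p_i)$, then $Y_i>(\gamma-\zeta)p_i\ge\gamma p_i/2$. In that case concavity gives
$$\psi(Y_i,p_i)\le\frac{(\zeta p_i)^r}{rY_i^{r-1}}\le\frac{2^{r-1}p_i}{r\,10^r\,m}\le\frac{p_i}{3m}.\qquad\square$$

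Next we show that a nearly flat schedule can only be built from large j.obs.

**Lemma 4** *Let $L>0$. Suppose that at some moment at most $t^*$ machines have height below $L$, and the total processing after time $L$ is at most $\delta^2mL/100$. Then every job scheduled so far that starts before $(1-\delta)L$ and ends at or after $(1-\delta)L$ has size at least $(1-4\delta)L$.*

**Proof.** Let $L=1$, and consider the run up to the given moment. At least $m/2$ machines have height at least $\mu$, so $\mu\le1+\delta^2/50$ throughout. At the end, $\ell\ge1$ and $\nu\ge1-3\gamma$. We prove three statements.

*(a) If $\ell\ge\delta$ and $\nu\ge1-\delta/4$, a job not put on the middle machine has size greater than $1-0.61\delta$.* Indeed, $\mu-\nu\le\ell$, so the job fails the second test of Step (iv). Its size exceeds $(2-\delta/10)\nu-\mu\ge1-0.61\delta$.

*(b) If $\ell\ge\delta$, then $\nu\ge1-\delta/4$.* Suppose this fails at some moment. A job put on the middle machine does not change $\nu$, and any other job raises it by at most $\mu/h$. While $\nu$ climbs from $1-\delta/4$ to $1-3\gamma$, at least $\delta m/9$ jobs as in (a) are therefore scheduled. At most $t^*$ of them start before $\delta$, because at most $t^*$ machines are that low. Each of the others, of which there are at least $\delta m/10$, runs for at least $0.39\delta$ after time 1. This contradicts the hypothesis.

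*(c) If a job is put on the middle machine while $\ell<\delta$, then $\mu\le3\delta$ or $\mu\ge1-\delta$.* Suppose $3\delta<\mu<1-\delta$. Since $\mu-\nu<\delta$, at least half of the low machines have height in $(\delta,1-\delta)$. A machine that receives no job never moves to a later position. So these machines stay low, and while $\ell<\delta$ they are not among the first $t^*+1$. Hence they receive no job until $\ell$ reaches $\delta$. At that moment $\nu\le1-\delta/2+\delta^2/100$, contrary to (b).

Now consider a job as in the lemma. If it starts at or before $3\delta$, its size is at least $1-4\delta$. Otherwise, by (b) and (c), it was not put on the middle machine. So $\ell>\delta$ on its arrival, and (b) and (a) bound its size. □

**Theorem 5** *For all sufficiently large $m$, the algorithm **RR** is $c$-competitive. Hence*
$$c_m\le1+\phi-\Omega\big(m^{-1/(1+\phi)}/\log^{24}m\big).$$

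**Proof.** Suppose that $C+\Pi>c\tau$ on some input. Step (ii), Lemma 2 and $0.8c\ge2$ give
$$\Pi\le\alpha\tau+y(S_1)+0.8M(S)-2M(X)-(c-1)\big(v(R')+y(R')\big)-c\big(v(X)+y(X)\big).\tag{3}$$
By (2) and Lemma 1, it follows that $\Pi\le(\alpha+2\gamma)\tau+(2-\delta/10)(\tau-M(A))$. As $\alpha+2=c+\eta$ and $\eta+2\gamma<\delta/10$, we must have $C>(2-\delta/10)M(A)$.

So $A$ is nonempty, and a job $j$ that finishes last was not put on the middle machine. It was put in position $t_j+1$. Let $L$ be its starting time, so that $C=L+p_j$. From now on $H$ and $\hat p$ refer to the arrival of $j$. At least $m-t_j$ machines then have height at least $L$, so
$$L-H\le2t_jH/m\le2\gamma H.\tag{4}$$

*The basic inequality.* Let $S_2$ contain the jobs of $S_1$ smaller than $p_j/\Lambda^2$. Let $Y_*$ be the sum of $y_i$ over the jobs of $R'$ of size at least $\hat p/\Lambda^2$. If $p_j>\tau$, then $j\in X$. Also $\alpha p_j\le v_j+U-Y(p_j/\Lambda^2)$ on its arrival. Using Lemma 2, we obtain
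$$(p_j-\tau)^+\le(c-1)\big(v(X)+v(R')+y(R')-Y_*+y(S_2)\big).$$
This also holds when $p_j\le\tau$, since the right side is nonnegative. For $\theta\in\{0.9,1.1\}$, inequality (2) gives
$$0.8M(S)-2M(X)\le\theta(\tau-H)-0.9M(X).$$
Choose $\theta$ so that $\theta(\tau-H)=\tau-H-0.1|\tau-H|$, and note that $0.9\ge c/3$. Substituting these bounds and (3) into $C+\Pi>c\tau$ yields
$$(H-L)+0.1|\tau-H|+(\tau-p_j)^++(c-1)Y_*+c\,\pi(X)<\eta\tau+y(S_1)+2y(S_2).\tag{5}$$

By Lemma 1, the right side of (5) is at most $7\gamma\tau$. Together with (4), this shows that $\tau>0$ and
$$|H-\tau|,\quad|L-\tau|,\quad(\tau-p_j)^+,\quad M(X)\quad\text{are all } O(\gamma\tau).\tag{6}$$
Moreover, $U\le\Lambda\hat p$ on the arrival of $j$. Otherwise $W(R')\ge\Lambda\hat p-\tau$, while $C$, $W(S)$ and $\tau$ are $O(\hat p)$, and so $C+\Pi<0$.

*Marked jobs.* Just before $j$ is scheduled, the total processing after time $L$ is at most $m(H-L)+t_jL=O(\gamma mL)$. As $\gamma=\delta^2/\omega$, Lemma 4 applies.

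Call a machine *open* while its height is below $(1-\delta)L$. We *mark* $j$ and every earlier job that turns an open machine into a non-open one. By Lemma 4 and (6), all marked jobs have size at least $(1-5\delta)\tau$. Let $f\le t_j$ be the number of open machines when $j$ arrives. There are $m-f+1$ marked jobs.

No machine of the optimal schedule holds two marked jobs. Let $n$ be the number of its machines that hold none. Then
$$X\text{ contains exactly }n+1-f\text{ marked jobs.}\tag{7}$$
Since $1/(4\Lambda^2)>5\delta$, no job of $S_1$ fits beside a marked job. Hence $P(S_1)\le n\tau$.

The algorithm is invariant under scaling all sizes and penalties, so assume $\zeta\tau=1$. Put
$$a=(n+1)^{1/r},\qquad b=(1+\omega^{-2})a+Y_*.$$
Lemma 1 gives $y(S_1)\le(1+\omega^{-2})n^{1/r}$. On the arrival of $j$, therefore,
$$Y(\hat p/\Lambda^2)\le(1+\omega^{-2})n^{1/r}+Y_*\le b,\qquad t_j\le(2b/\sigma)^r.\tag{8}$$
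From (4) and $t_j\le\gamma m$ we get
$$L-H\le\frac{4\tau}{m}(\gamma m)^{1-1/r}t_j^{1/r}=40\,t_j^{1/r}=O(b/\omega^2).$$
As $\eta\tau=\omega^{-2}$, inequality (5) implies
$$(c-1)Y_*+c\,\pi(X)<a+2y(S_2)+O(b/\omega^2).\tag{9}$$
We derive a contradiction in each of two cases.

*Case 1: $j$ is ordinary.* Then $\hat p\le\Lambda\tau/2$. Every marked job $i$ has $p_i\ge\tau/2$. It therefore arrives when $U\le\Lambda\hat p\le\Lambda^2p_i$, and $p_i/\Lambda\ge\hat p/\Lambda^2$.

By (8) and the triangle inequality for the $r$-norm, Lemma 3 applies to $i$ with $\lambda=1-5\delta$ and $B=b$. Summing over the jobs in (7), and using (8) and $a\le b$, gives
$$\pi(X)\ge\frac{a^rb^{1-r}}r-O(b/\omega^2).$$
The jobs of $S_2$ are smaller than $\tau/\Lambda$, so $y(S_2)=O(b/\omega^2)$ by Lemma 1. Let
$$\Gamma=(r-1)(b-a)+a^rb^{1-r}.$$
Since $Y_*=b-a-O(b/\omega^2)$ and $c-1\ge(r-1)c/r$, inequality (9) becomes
$$\frac cr\,\Gamma<a+O(b/\omega^2).$$
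However, $\Gamma\ge a$ by the weighted arithmetic-geometric mean inequality, and $\Gamma\ge b-a$ because $r\ge2$. Thus $\Gamma\ge b/2$, and
$$\frac cr\,\Gamma\ge a+\Big(\frac cr-1\Big)\frac b2\ge a+\frac b{12\omega}.$$
This is a contradiction.

*Case 2: $j$ is huge.* Using $y(S_2)\le y(S_1)$ and $b\le2a+Y_*$ in (9), we get $Y_*<2a$ and
$$\pi(X)<2a.\tag{10}$$
Hence $b\le4a$, and $f\le t_j\le(8a/\omega^4)^r$ by (8). Let $u=\lfloor(a/\omega^3)^r\rfloor$. By (6) and (7) we have $a^r=O(\gamma m)$, so $u<t^*$.

Call a marked job *final* if it is $j$, or if fewer than $u$ machines are open once it has been scheduled. The number of final jobs is at least
$$u+1-f\ge\tfrac12(a/\omega^3)^r.\tag{11}$$

Let $i\ne j$ be final, and let $H_i$, $\hat p_i$ and $\sigma_i$ be the values at its arrival. At most $u$ machines were open then, so $\tau/2\le H_i\le2\tau$. Job $i$ went to an open machine in position at least $t_i+1$, and all machines in earlier positions remained open. Thus $t_i<u<t^*$. By Step (iii), on the arrival of $i$,
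$$U\le\Lambda\hat p_i,\qquad Y(\hat p_i/\Lambda^2)<2\sigma_i\,a/\omega^3.\tag{12}$$

Every huge final job $i$ has size at least $\Lambda\tau/8$, and so belongs to $X$. It arrives when $U\le\Lambda p_i$ and $Y(p_i/\Lambda)\le2\omega a$. For $i\ne j$ this follows from (12), and for $j$ from (8) and the bound on $U$ after (6). Lemma 3 with $\lambda=\Lambda/8$ and $B=2\lambda a$ gives
$$\pi_i\ge\Lambda a^{1-r}/100.\tag{13}$$
If all final jobs are huge, then (11) and (13) give $\pi(X)\ge a\Lambda/(200\,\omega^{3r})$. As $3r<7.9$, this contradicts (10).

So some final job is ordinary, and we let $i^*$ be the last such job. Then $u\ge1$, so $a\ge\omega^3$. Also $\hat p_{i^*}\le\Lambda\tau/2$. By (12), on the arrival of $i^*$,
$$U\le\Lambda^2\tau/2,\qquad Y\big(\tau/(2\Lambda)\big)<2a/\omega.$$
The same bounds held at all earlier times. Hence Lemma 3 applies to every marked job up to and including $i^*$, with $\lambda=1/2$ and $B=3a/\omega$. Each of these jobs has price at least $4a^{1-r}$.

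Every marked job after $i^*$ is final and huge, and by (13) it also has price at least $4a^{1-r}$. By (7), $X$ contains $a^r-f\ge a^r/2$ marked jobs. So $\pi(X)\ge2a$, contrary to (10). □

### 3.2 List scheduling

Now let $m\ge2$ be arbitrary. The right side of (1) is continuous and non-increasing for $c>1$, and is at least $3/2$. So (1) has a unique solution $c=c_m^{LS}\ge3/2$. Put
$$\beta_i=\max\{c^{-i},1/m\},\qquad g(k)=\beta_1+\dots+\beta_k,\qquad\kappa=\sum_{i\ge1}(c^{-i}-1/m)^+.$$
For a set $K$ of jobs, let $K_z=\{j\in K\mid p_j>z\}$ and
$$G(K)=\int_0^\infty g(|K_z|)\,dz.$$
Since $g$ is increasing and concave, $G$ is monotone and submodular.

**Algorithm RB** (REJECT-WITHIN-BUDGET)

Reject an arriving job $j$ if $W(K\cup\{j\})\le G(K\cup\{j\})$ for every set $K$ of previously rejected jobs. Otherwise put $j$ on a machine of least height.

**Theorem 6** *For every $m\ge2$, the algorithm **RB** is $c_m^{LS}$-competitive.*

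**Proof.** Write $G(j|K)=G(K\cup\{j\})-G(K)$. On subsets of $R$, the function $d=G-W$ is nonnegative and submodular, and hence subadditive.

For each $j\in X$ there is a set $K_j\subseteq R$ with $w_j>G(j|K_j)+d(K_j)$. Let $Q=S\cup\bigcup_{j\in X}K_j$. Then $W(X)\ge\sum_{j\in X}G(j|Q)+d(Q)-d(S)$, or equivalently
$$W(X)+W(Q-S)\ge\sum_{j\in X}G(j|Q)+G(Q)-G(S).$$
Since $R-Q\subseteq R^{OPT}$ and $W(Q)\le G(Q)$, we get
$$\Pi\le cG(S)-(c-1)G(Q)-c\sum_{j\in X}G(j|Q)=\int_0^\infty\big(c\,g(s)-(c-1)g(q)-c\,x\,\beta_{q+1}\big)\,dz,$$
where $s=|S_z|$, $q=|Q_z|\ge s$ and $x=|X_z|$.

For $z<\tau$, the integrand is at most $g(s)-x/m\le\kappa+(s-x)/m$. For $z\ge\tau$ we have $s=0$, so the integrand is at most 0. If in addition $x\ge1$, it is at most $-1-(x-1)/m$, because
$$(c-1)g(q)+c\beta_{q+1}\ge(1-c^{-q})+c^{-q}=1.$$

Let $T$ be the largest accepted size, or 0 if $A$ is empty. We have $x\ge1$ for $\tau\le z<T$. Integrating and using (2),
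$$\Pi\le(\kappa+1)\tau-M(A)-(1-1/m)(T-\tau)^+.$$
List scheduling guarantees $C\le M(A)+(1-1/m)T$ [6]. Hence $C+\Pi\le(\kappa+2-1/m)\tau=c\tau$. □

## 4 Lower bounds for on-line algorithms

Both constructions open as in [4], with unit jobs of penalties $c^{-1},c^{-2},\dots$ Suppose the first job that an algorithm accepts is the $i$-th of these. Its cost is then
$$1+\sum_{l<i}c^{-l}=c\sum_{l\le i}c^{-l},$$
which is at least $c$ times the cost of rejecting everything. So an algorithm of ratio below $c$ rejects all these jobs.

### 4.1 Large number of machines

**Theorem 7** *We have $c_m\ge1+\phi-O\big((\log m/m)^{1/(1+\phi)}\big)$, even if all jobs have size 1.*

**Proof.** Let $m$ be large, and consider an algorithm of ratio below $c$, where $2\le c<1+\phi$. It suffices to prove $\eta=O((\log m/m)^{1/c})$. We may assume $\eta\ge2/m$.

Let $k_i=\lfloor m/(4i^2)\rfloor$ and $I=\lfloor\sqrt{m/(8\ln m)}\rfloor$. Then $\sum_i k_i<m$ and $1+\log_2m\le k_I=O(\log m)$. At any moment, let $k$ be one more than the number of rejected jobs, let $W$ be their total penalty, and let $D=2+W-c$.

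The adversary presents the first $k_I-1$ jobs of the opening sequence, and all are rejected. Now $k=k_I$ and
$$D=\eta-\alpha c^{-(k_I-1)}\ge\eta-1/m\ge\eta/2.$$
It then raises $k$ in stages to $k_{I-1},\dots,k_1$, skipping repeated values. Consider a stage that starts with values $k$ and $D$ and has target $k'>k$. The adversary presents jobs of penalty
$$w=\frac D{(c-1)k'+k}$$
until $k'-k$ of them have been rejected.

We claim that this takes at most $k'$ jobs. Suppose instead that after $k'$ jobs only $k''-k$ have been rejected, where $k''<k'$. Fewer than $m$ jobs have appeared in all. The adversary now adds enough jobs of penalty 6 to bring the number of accepted jobs to $m+1$. There are then $m+k''\le2m$ jobs, so the optimum is at most 2 and the algorithm must accept all the added jobs. Its cost is at least
$$c+D+(k''-k)w.$$
Rejecting $k''$ jobs of penalty $w$ and scheduling the other $m$ jobs costs $1+k''w$. Since $D>((c-1)k''+k)w$, the ratio exceeds $c$. This proves the claim.

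Put $\varepsilon=1-k/k'$. The stage multiplies $D$ by
$$1+\frac{k'-k}{(c-1)k'+k}=\frac1{1-\varepsilon/c}\ge e^{\varepsilon/c}.$$
For the stage with target $k_i$ we have $\varepsilon\le1-i^2/(i+1)^2+1/k_i$. Thus $\varepsilon\le0.8$ and $\varepsilon\le2/(i+1)+1/k_i$. The targets are distinct integers, so the sum of $\varepsilon^2$ over all stages is $O(1)$. As $\ln(k'/k)\le\varepsilon+5\varepsilon^2$, the final value of $D$ is
$$\Omega\big(\eta\,(k_1/k_I)^{1/c}\big)=\Omega\big(\eta\,(m/\log m)^{1/c}\big).$$
On the other hand, fewer than $m$ jobs have appeared, so the optimum is at most 1. Hence $W<c$ and $D<2$, which gives the required bound on $\eta$. □

### 4.2 List scheduling

**Theorem 8** *For every $m\ge2$, an algorithm that puts each accepted job on a machine of least height has competitive ratio at least $c_m^{LS}$.*

**Proof.** Let $c=c_m^{LS}$, and suppose the ratio is below $c$. Let $k$ be the number of indices $i\ge1$ with $c^{-i}>1/m$. Since $c\ge3/2$, we have $k\le m-1$.

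The adversary presents the first $k$ jobs of the opening sequence, and all are rejected. It continues with $m(m-1-k)$ jobs of size $1/m$ and one job of size 1, each of penalty $c$. The whole input can be scheduled with makespan 1, so the algorithm must accept these jobs. Its cost is
$$\sum_{i\le k}c^{-i}+\frac{m-1-k}m+1,$$
which equals $c$ by (1). This is a contradiction. □

**Corollary 9** *We have $c_m^{LS}=1+\phi-\Theta(\log m/m)$. Hence $c_m<c_m^{LS}$ for all sufficiently large $m$.*

**Proof.** Equation (1) can be written as
$$\eta=\min_{k\ge0}\Big(\frac{k+1}m+\alpha c^{-k}\Big).$$
So $\eta>0$ and $3/2\le c<1+\phi$. In this range the minimum is $\Theta(\log m/m)$. The second statement follows from Theorem 5. □

## 5 Open problems

A polylogarithmic factor separates Theorems 5 and 7. We have not tried to minimize it, but our proof needs $r$ to be strictly smaller than $c$, so removing the factor seems to require another idea. Is $1+\phi-c_m=\Theta\big((\log m/m)^{1/(1+\phi)}\big)$?

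Our analysis of **RR** applies only to very large $m$, and a version that improves on **RB** for moderate $m$ would be of interest. As far as we know, the exact value of $c_m$ is open for every $m\ge4$. So is the best ratio for preemptive MSR on arbitrarily many machines [8].

## References

[1] S. Albers. Better bounds for online scheduling. *SIAM J. Comput.*, 29(2):459–473, 1999.

[2] K. Baba, E. Bampis, G. Mitropoulos, and A. Pagourtzis. To schedule or not to schedule: A simple learning-augmented algorithm for online scheduling with rejections. arXiv:2612.18804, 2026.

[3] Y. Bartal, A. Fiat, H. Karloff, and R. Vohra. New algorithms for an ancient scheduling problem. *J. Comput. Syst. Sci.*, 51(3):359–366, 1995.

[4] Y. Bartal, S. Leonardi, A. Marchetti-Spaccamela, J. Sgall, and L. Stougie. Multiprocessor scheduling with rejection. *SIAM J. Discrete Math.*, 13(1):64–78, 2000.

[5] L. Epstein and H. Zebedat-Haider. Online scheduling of unit jobs on three machines with rejection: A tight result. *Inform. Process. Lett.*, 116(3):252–255, 2016.

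[6] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical J.*, 45:1563–1581, 1966.

[7] D. R. Karger, S. J. Phillips, and E. Torng. A better algorithm for an ancient scheduling problem. *J. Algorithms*, 20:400–430, 1996.

[8] S. S. Seiden. Preemptive multiprocessor scheduling with rejection. *Theoret. Comput. Sci.*, 262:437–458, 2001.

[9] Yang and Tan, 2026. Results cited as described in Section 2 of [2].
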